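\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.33in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{problem}{Problem formulation}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\amb}{amb}
\DeclareMathOperator{\Br}{Br}

\title{On the ambiguity of rational realizations of second order input-output equations over non-closed fields}
\author{Claude}
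\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ambiguity of a rational realization is the number of complex states that share a generic output. It equals one exactly for observable realizations. Falkensteiner, Pavlov and Sendra proved that a realizable equation $F(u,y,y',y'')=0$ has an observable realization over an algebraically closed field. We show that over a fixed finitely generated field of characteristic zero there is no bound on the least ambiguity. For every power of two $N\ge4$ we give an explicit equation of this form over $\QQ$ which has an observable real realization, and whose least ambiguity over $\QQ$ is exactly $N$. Over a number field of degree $e$ it is still at least $N/e$. In geometric terms, the degree of unirationality of unirational surfaces over $\QQ$ is unbounded. Over finitely generated real fields that depend on the equation, the least ambiguity can be exponential in the degree of $F$. In contrast, every equation of this form with a realization over $\RR$ has one of ambiguity at most $8$.
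\end{abstract}

\noindent\textbf{keywords}
rational dynamical systems, observability, real realizations, degree of unirationality, conic bundles

\section{Introduction}

A rational control system with state $\bx$, input $u$ and output $y$ has the form
\begin{equation}\label{eq-system}
\Sigma=\begin{cases}\bx'=\mathbf{p}(u,\bx),\\ y=q(u,\bx),\end{cases}
\end{equation}
where $\mathbf{p}$ and $q$ are rational functions over a field $\KK$ of characteristic zero. Eliminating the state leaves one differential equation $F=0$ in $u$ and $y$, the \emph{input-output equation} (IO-equation), and $\Sigma$ is called a \emph{realization} of $F$ over $\KK$. One prefers \emph{observable} realizations, in which input and output determine a generic state. If there is none, the next question is how many candidates for the state must remain. We call this number the \emph{ambiguity}.

Forsman~\cite{Forsman} and Pavlov and Pogudin~\cite{PP} related realizations to rational parametrizations of the hypersurface $F=0$. Building on this, Falkensteiner, Pavlov and Sendra proved that a realizable $F\in\KK[u,y,y',y'']$ has an observable realization over the algebraic closure $\overline{\KK}$~\cite[Theorem 3.7]{FPS}. They then study real realizations, and note that real computable subfields can serve as ground fields too~\cite[Section 4]{FPS}. For $F\in\KK[u,y,y']$ the choice of field costs nothing: by L\"uroth's theorem, a realization over $\KK$ can be made observable over $\KK$. In order two, their Example 4.4 has a real realization but no observable real one. This leaves open whether their theorem holds over the ground field if a bounded ambiguity is accepted.

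We show that it fails over every finitely generated field. For each power of two $N\ge4$, Theorem~\ref{thm-main} gives an equation whose least ambiguity over the ground field is exactly $N$. A field extension of degree $e$ lowers this by at most a factor $e$. Theorem~\ref{thm-exp} gives a lower bound that is exponential in $\deg F$, over a finitely generated real field depending on $F$. Over $\RR$ the answer is positive, and ambiguity $8$ suffices (Theorem~\ref{thm-real}). All our results concern equations of order two without derivatives of $u$.

Let us compare this with earlier work. For our examples the least ambiguity is the \emph{degree of unirationality} of a surface, that is, the least degree of a dominant rational map from $\PP^2$ to it. The classical constructions have degrees $2$, $6$ and $24$ for del Pezzo surfaces of degree $4$, $3$ and $2$ with a suitable point~\cite{Manin}. For conic bundles one has degree $8$ when there are seven singular fibers~\cite{KM}, and degree $2$ over $\RR$ when there is a real point~\cite{Isk67,HTT}. In the other direction, Iskovskikh's irrationality theorem~\cite{Isk67} and the exponent of the Brauer group give only the lower bound $2$ for conic bundles. We know of no earlier proof that the degree is unbounded for surfaces over some field.

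One difficulty is pointed out, for threefolds, by Diller, Ji and Riedl~\cite{DJR}. By the Enriques criterion a unirational conic bundle has a rational multisection, but the criterion does not bound its degree by that of the parametrization. Proposition~\ref{prop-cover} gets around this for surfaces. It extends Iskovskikh's theorem from birational maps to maps of any degree.

Over $\RR$, the last open case of unirationality, the minimal del Pezzo surfaces of degree one, was settled by Cheltsov, Loginov, Orlov and Prokhorov~\cite{CLOP}. Their cover of degree four, composed with the map of degree $24$ above, has degree $96$. Our bound $8$ comes from a variant of their construction.

Section~\ref{sec-prelim} collects facts on conic bundles and translates ambiguity into geometry. Section~\ref{sec-lower} contains the lower bounds, and Section~\ref{sec-real} treats real realizations.

\section{Preliminaries}\label{sec-prelim}

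\subsection{Basics on Conic Bundles}

Throughout, $\KK$ has characteristic zero. For a field $\LL\supseteq\KK$ and $A,B\in\LL^*$, let $(A,B)\in\Br(\LL)$ be the class of the quaternion algebra. It vanishes if and only if the conic $z_2^2=Az_1^2+B$ has an $\LL$-point. In this case the function field of the conic is purely transcendental over $\LL$.

Let $w$ be a discrete valuation of $\LL$ that is trivial on $\KK$. The \emph{residue} of $(A,B)$ at $w$ is the class of $(-1)^{w(A)w(B)}A^{w(B)}B^{-w(A)}$ in the residue field, modulo squares. A class is \emph{ramified} at $w$ if its residue is non-trivial. We use three standard facts.

\begin{enumerate}
\item[(F1)] A class in $\Br(\KK(x_1,\dots,x_k))$ that is ramified at no such valuation comes from $\Br(\KK)$. If $k=1$ and the class also vanishes over the completion at some $\KK$-point of $\PP^1$, then it is zero~\cite[Chapter 6]{GS}.
\item[(F2)] Every smooth conic over $\KK(v)$ is the generic fiber of a \emph{minimal conic bundle} $X\to\PP^1$. Here $X$ is a smooth projective surface, and each singular geometric fiber consists of two $(-1)$-curves meeting in one point. Every divisor defined over $\KK$ has the same degree on these two curves~\cite[Definition 6 and Lemma 18]{KM}. The fiber is singular over every point at which the class of the conic is ramified.
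\item[(F3)] A subfield of $\KK(x_1,x_2)$ of transcendence degree one over $\KK$ has the form $\KK(v)$. This is Gordan's extension of L\"uroth's theorem~\cite[Chapter 1]{Schinzel}.
\end{enumerate}

\subsection{Input-Output Equations and Ambiguity}

Let $F\in\KK[u,y,y',y'']$ be irreducible over $\overline{\KK}$ and of order two. For a system~\eqref{eq-system}, let $P_i$ be the $i$-th Lie derivative of $q$. It expresses $y^{(i)}$ through $\bx$ and $u^{(\infty)}=(u,u',\dots)$. Write $\mathbf{P}=(P_0,P_1,P_2)$. The system realizes $F$ if and only if $F(u,\mathbf{P})=0$ and $P_0,P_1$ are algebraically independent over $\KK(u^{(\infty)})$. Differentiating $F$ then shows that every $P_i$ lies in $\KK(u^{(\infty)},\mathbf{P})$.

\begin{definition}
The \emph{ambiguity} of a realization $\Sigma$ of $F$ over $\KK$ is
\[
\amb(\Sigma)=[\KK(u^{(\infty)},\bx):\KK(u^{(\infty)},\mathbf{P})].
\]
Its minimum over all realizations over $\KK$ is denoted by $\amb_{\KK}(F)$.
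\end{definition}

Thus $\amb(\Sigma)$ counts the states in a general fiber of $\mathbf{P}$ over an algebraically closed field. It does not change when $\KK$ is enlarged, and it is one exactly when $\Sigma$ is observable in the sense of~\cite{FPS}. It is infinite if there are more than two states, so from now on $\bx=(x_1,x_2)$.

\begin{problem}
Given $\KK$, decide whether $\amb_{\KK}(F)$ is bounded as $F\in\KK[u,y,y',y'']$ ranges over the equations that are realizable over $\KK$.
\end{problem}

For non-zero $A,B\in\KK[z]$ we consider the equation and the surface
\[
F_{A,B}=(y''-u)^2-A(y)\,y'^2-B(y),\qquad X_{A,B}\colon\ z_2^2=A(z)\,z_1^2+B(z).
\]
Part (1) of the next lemma is~\cite[Proposition 3.5]{PP}. We recall the argument because $\KK$ need not be algebraically closed.

\begin{lemma}\label{lem-dictionary}
\begin{enumerate}
\item[(1)] The triples $\mathbf{P}$ coming from realizations of $F$ over $\KK$ are those with $P_0,P_1\in\KK(\bx)$ algebraically independent, $P_2\in\KK(u,\bx)$ and $F(u,\mathbf{P})=0$.
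\item[(2)] For such a triple there is a field $\LL\subseteq\KK(\bx)$ with $\KK(u,\mathbf{P})=\LL(u)$. Every $\KK$-embedding $\iota\colon\LL\to\KK(\bx)$ yields a realization of ambiguity $[\KK(\bx):\iota(\LL)]$.
\item[(3)] The ambiguities of the realizations of $F_{A,B}$ over $\KK$ are the degrees of the dominant rational maps $\PP^2\dashrightarrow X_{A,B}$ over $\KK$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) For a realization, $P_2$ is algebraic over $\KK(u,P_0,P_1)$. If $P_0$ involved $u$, then $u''$ would occur in $P_2$ but not in $P_0,P_1$, which is impossible. The same argument with $u'$ now applies to $P_1$. Conversely, a triple as stated comes from the system $\bx'=\mathcal{J}^{-1}(P_1,P_2)^T$, $y=P_0$, where $\mathcal{J}$ is the Jacobian matrix of $(P_0,P_1)$.

(2) Let $\mathbb{M}$ be a Galois closure of $\KK(\bx)$ over $\LL_0=\KK(P_0,P_1)$. The extensions $\mathbb{M}/\LL_0$ and $\mathbb{M}(u)/\LL_0(u)$ have the same Galois group. So every field between $\LL_0(u)$ and $\KK(u,\bx)$ is $\LL(u)$ for some $\LL_0\subseteq\LL\subseteq\KK(\bx)$. Extend $\iota$ by $u\mapsto u$ and apply (1) to $\iota(\mathbf{P})$.

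(3) Here $P_2-u$ is algebraic over $\KK(\bx)$ and lies in $\KK(u,\bx)$, so it lies in $\KK(\bx)$. By (1), the triples $(P_0,P_1,P_2-u)$ are exactly the dominant maps to $X_{A,B}$.
\end{proof}

\section{Realizations over the coefficient field}\label{sec-lower}

A parametrization of a conic bundle factors into a base change of $\PP^1$ and a map whose composition with the projection has irreducible general fiber. We show that the second map has large degree if many singular fibers survive the base change. We then construct equations for which many of them survive every base change of small degree.

\subsection{Parametrizations of conic bundles}

For $d=1$ the following bound is due to Iskovskikh~\cite{Isk67}. Our proof applies the Hodge index theorem to a section corrected by vertical divisors. This device is familiar from the theory of heights over function fields, see e.g.~\cite{Zhang}.

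\begin{proposition}\label{prop-cover}
Let $\KK\subseteq\CC$, and let $X\to\PP^1$ be a minimal conic bundle over $\KK$ with $m$ singular geometric fibers. Let $\PP^2\dashrightarrow X$ be a dominant rational map over $\KK$ of degree $d$, such that $\KK(\PP^1)$ is algebraically closed in $\KK(\PP^2)$. Then $m<8d$.
\end{proposition}
\begin{proof}
Blow up $\PP^2$ over $\KK$ to obtain a smooth projective surface $Y$ with a morphism $\pi\colon Y\to X$. The induced map $f\colon Y\to\PP^1$ has geometrically integral generic fiber. From now on we work over $\CC$.

Let $G_i+G_i'$ be the singular fibers of $X$, lying over $b_1,\dots,b_m$. Let $C\subset Y$ be the preimage of a general line, so $C^2=1$ and $K_Y\cdot C=-3$. The reduced fibers of $f$ have finitely many singular points in total, and $C$ avoids them. Moreover, $C$ is transversal to the reduced fibers over the $b_i$. Let $\ell\ge1$ be the degree of $f|_C$, and put $V_i=\pi^*(G_i-G_i')$. The divisor $\pi_*C$ is linearly equivalent to one defined over $\KK$, so (F2) gives
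\begin{equation}\label{eq-balanced}
C\cdot V_i=0,\qquad V_i^2=-4d.
\end{equation}

\emph{Base change to $C$.} The surface $Y\times_{\PP^1}C$ is integral. Let $Z$ be the minimal resolution of its normalization. The projection $\rho\colon Z\to Y$ has degree $\ell$, and the diagonal gives a section $S$ of $Z\to C$.

Near a point $c\in C$ choose analytic coordinates $(s,t)$ on $Y$ with $f=s^{\mu_c}$, in a coordinate centered at $f(c)$. Choose a coordinate $\tau$ on $C$ with $s|_C=\tau^{k_c}$. Then $f|_C$ has ramification index $r_c=k_c\mu_c$ at $c$. Near $(c,c)$ the fiber product is given by $s^{\mu_c}=\tau^{k_c\mu_c}$. It is a union of smooth branches, and the diagonal lies in the branch $s=\tau^{k_c}$. Hence the normalization is smooth along $S$, and there $\rho(\tau,t)=(\tau^{k_c},t)$. So the ramification divisor of $\rho$ has degree $\lambda=\sum_c(k_c-1)$ on $S$. By adjunction,
\[
S^2=-2-K_Z\cdot S=-2-(K_Y\cdot C+\lambda)=1-\lambda.
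\]

\emph{The index inequality.} Let $I$ be the set of points $c\in C$ that lie over some $b_i$ and have $r_c=1$. For $c\in I$, the map $\rho$ identifies a neighborhood of the fiber of $Z$ over $c$ with a neighborhood of $f^{-1}(b_i)$. Let $W_c$ be the copy of $V_i$ in this fiber. By~\eqref{eq-balanced}, we have $W_c^2=-4d$ and $\rho^*C\cdot W_c=0$. The local intersection number of $C$ with $\pi^*G_i+\pi^*G_i'$ at $c$ is one, so $S\cdot W_c=\pm1$. Different $W_c$ are disjoint.

Put $D=\ell S-\rho^*C$. Since $S\cdot\rho^*C=1$ and $(\rho^*C)^2=\ell$, we get
\[
D^2=\ell^2(1-\lambda)-\ell\ \ge\ -\ell^2\lambda,\qquad D\cdot W_c=\pm\ell.
\]
The divisors $D$ and $W_c$ have degree zero on the fibers of $Z\to C$. By the Hodge index theorem, the intersection form is negative semidefinite on such divisors. Therefore
\[
0\ \ge\ \Big(D+\sum_{c\in I}\frac{D\cdot W_c}{4d}\,W_c\Big)^2=D^2+\frac{\ell^2\,|I|}{4d},
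\]
and so $|I|\le4d\lambda$.

\emph{Counting.} Let $\nu$ be the sum of $r_c-1$ over the points $c$ above $b_1,\dots,b_m$. These points have $k_c=1$ and do not contribute to $\lambda$. The Riemann--Hurwitz formula for $f|_C$ thus gives $\lambda+\nu\le2\ell-2$. The indices $r_c$ of these points add up to $m\ell$, and $r_c\le2(r_c-1)$ unless $c\in I$. We conclude that
\[
m\ell\ \le\ |I|+2\nu\ \le\ 4d(\lambda+\nu)\ <\ 8d\ell.\qedhere
\]
\end{proof}

\subsection{Equations with prescribed ambiguity}

Fix a power of two $N\ge4$ and put $n=N/2$. For $a\in\CC^*$ define
\begin{equation}\label{eq-AB}
A(z)=z^{10N}-1,\qquad B(z)=\prod_{\zeta}\big(az-(2+\zeta)^N A(z)^n\big),\qquad F_a=F_{A,B},
\end{equation}
where $\zeta$ runs over the $n$ primitive $N$-th roots of unity. The product is Galois invariant, so $B\in\ZZ[a,z]$.

The numbers $(2+\zeta)^N$ are pairwise distinct, and in particular they are not real. Indeed, by taking absolute values, a coincidence can only occur between $\zeta$ and $\zeta^{-1}$. Then $2+\zeta$ and $2+\zeta^{-1}$ would generate the same ideal of $\ZZ[\zeta]$. This ideal is proper, since its norm is $2^n+1$. But it contains both $2^n+1$ and $2(2+\zeta)-\zeta(2+\zeta^{-1})=3$, which are coprime because $n$ is even.

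The lower bound needs the following assumption on $\KK\subseteq\CC$ and $a\in\KK$.
\begin{enumerate}
\item[(V)] The field $\KK$ has a discrete valuation $w$ with uniformizer $a$. Its residue field has characteristic zero, or is perfect of characteristic $p>N$ with $p\nmid5(2^n+1)$.
\end{enumerate}
For example, (V) holds for $\KK=\QQ$ and every sufficiently large prime $a$.

Under (V), let $\Omega$ be the completion of the maximal unramified extension of the completion of $\KK$. Its residue field $\kappa$ is algebraically closed, and $w(a)=1$. The numbers $1,\dots,N$, $10N$ and $2+\zeta$ are units of $\Omega$. If $j$ is invertible in $\kappa$, then $\Omega_j=\Omega(a^{1/j})$ is the only extension of degree $j$. It has value group $\frac1j\ZZ$ and residue field $\kappa$.

\begin{lemma}\label{lem-roots}
Assume (V). For each of the $10N$ roots $\varepsilon\in\Omega$ of $A$ there is a simple root $z_\varepsilon\in\Omega_n$ of $B$ with $w(z_\varepsilon-\varepsilon)>0$ and $w(A(z_\varepsilon))=1/n$.
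\end{lemma}
\begin{proof}
Fix one $\theta=(2+\zeta)^N$ and substitute $z=\varepsilon+a^{1/n}t$. The polynomial $(az-\theta A(z)^n)/a$ in $t$ has integral coefficients, and it reduces to $\varepsilon-\theta(10N\varepsilon^{-1}t)^n$. The reduction has a simple non-zero root, which lifts by Hensel's lemma. This gives $z_\varepsilon$ with the stated values. The other factors of $B$ do not vanish at $z_\varepsilon$, because $A(z_\varepsilon)\ne0$ and the numbers $(2+\zeta)^N$ are distinct.
\end{proof}

\begin{lemma}\label{lem-survive}
Assume (V). Let $[\KK':\KK]=e$, and let $\psi\in\KK'(v)$ have degree $k\ge1$ with $ek<N$. Then $(A(\psi),B(\psi))\in\Br(\KK'(v))$ is ramified at more than $8N$ geometric points of $\PP^1$.
\end{lemma}
\begin{proof}
Embed $\KK'$ over $\KK$ in an algebraic closure of $\Omega$, and let $E=\KK'\Omega$. We first find a coordinate in which $\psi$ has non-constant reduction.

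Extend $w$ to $\Omega(z)$ as the Gauss valuation, which assigns to a polynomial the least value of its coefficients. Put $z=\psi(v)$ and extend $w$ further to $E(v)$. Since $[E(v):\Omega(z)]\le ek$, the value group is $\frac1j\ZZ$ for some $j<N$. It contains the value group of $E$, so $E\subseteq\Omega_j$. If $b\in E(v)$ has value $1/j$, then $\Omega_j(v)$ is obtained from $E(v)$ by adjoining a $j$-th root of the unit $a/b^j$. Such an extension is unramified. Hence $w$ extends to $\Omega_j(v)$ with value group $\frac1j\ZZ$.

The values $w(v-v_0)$ with $v_0\in\Omega_j$ are bounded above, since otherwise completeness would give $v\in\Omega_j$. Choose $v_0$ attaining the maximum, and choose $v_1\in\Omega_j$ with $w(v_1)=w(v-v_0)$. By maximality, the residue of $t=(v-v_0)/v_1$ is not in $\kappa$, so it is transcendental over $\kappa$. Thus $w$ is the Gauss valuation of $\Omega_j(t)$.

As $w(\psi)=0$, we can write $\psi=g(t)/h(t)$, where $g,h$ have degree at most $k$, integral coefficients and non-zero reductions $\bar g,\bar h$. The function $\bar\psi=\bar g/\bar h$ is the residue of $z$, so it is not constant. Its degree is less than $N$, so it is separable. Hence $\Delta=\bar g'\bar h-\bar g\bar h'$ is a non-zero polynomial of degree at most $2k-2$.

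The roots $\varepsilon$ of $A$ have distinct residues $\bar\varepsilon$. Discard those for which $\bar\varepsilon$ is the value of $\bar\psi$ at $\infty$ or at a zero of $\Delta$. At least $10N-(2k-1)>8N$ roots remain. For each of them, $\bar g-\bar\varepsilon\bar h$ has a simple zero in $\kappa$ at which $\bar h$ does not vanish. Let $l=\operatorname{lcm}(j,n)$. Hensel's lemma, applied to $g-z_\varepsilon h$, gives a point $Q_\varepsilon\in\PP^1(\Omega_l)$ at which $\psi$ is unramified and takes the value $z_\varepsilon$. These points are distinct and algebraic over $\KK'$.

By Lemma~\ref{lem-roots}, $B(\psi)$ has a simple zero at $Q_\varepsilon$, so the residue of our class there is $A(z_\varepsilon)$. Since $n$ is a power of two and $j<2n$, the integer $l/n$ is odd. As $w(A(z_\varepsilon))=1/n$, the element $A(z_\varepsilon)$ is not a square in $\Omega_l$. Hence it is not a square in the subfield $\KK'(Q_\varepsilon)$.
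\end{proof}

\begin{theorem}\label{thm-main}
Let $N\ge4$ be a power of two, let $a\in\CC^*$, and let $F_a$ be as in~\eqref{eq-AB}.
\begin{enumerate}
\item[(1)] $F_a$ has a realization over $\QQ(a)$ of ambiguity $N$.
\item[(2)] If $a$ is real, then $F_a$ has an observable real realization.
\item[(3)] If $\KK$ and $a$ satisfy (V), then every realization of $F_a$ over a finite extension $\KK'$ of $\KK$ has ambiguity at least $N/[\KK':\KK]$. In particular, $\amb_{\KK}(F_a)=N$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use Lemma~\ref{lem-dictionary}(3) in each part.

(1) The polynomial
\[
G(v,s)=\prod_\zeta\prod_{i=0}^{n-1}\big(v-\zeta^i(2+\zeta)s\big)
\]
is Galois invariant, so it has integer coefficients. Write $G=U(v,s^2)+sV(v,s^2)$. Since $\zeta^n=-1$,
\[
U^2-s^2V^2=G(v,s)\,G(v,-s)=\prod_\zeta\big(v^N-(2+\zeta)^Ns^N\big).
\]
Put $z=v^N/a$ and replace $s^2$ by $A(z)$. The identity becomes $U^2-A(z)V^2=B(z)$. So the conic has a point over $\QQ(a)(v)$, and the base change of $X_{A,B}$ along $z=v^N/a$ is rational over $\QQ(a)$. It covers $X_{A,B}$ with degree $N$.

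(2) The factors of $B$ come in complex conjugate pairs. A real zero would satisfy $A(z)=0=z$, which is impossible. So $B$ is positive on $\RR$, and it is a square in the completion of $\RR(z)$ at every real point of $\PP^1$. All other points have residue field $\CC$. By (F1), $(A,B)=0$ over $\RR(z)$, and $X_{A,B}$ is rational over $\RR$.

(3) Let $e=[\KK':\KK]$, and suppose that $\LL=\KK'(X_{A,B})$ is embedded in $\KK'(\bx)$ with degree $d<N/e$. By (F3), the algebraic closure of $\KK'(z)$ in $\KK'(\bx)$ is $\KK'(v)$ for some $v$. Write $z=\psi(v)$ and $k=\deg\psi$. A smooth conic is geometrically integral, so $[\LL(v):\LL]=k$. Moreover, $\LL(v)$ is the function field of the conic over $\KK'(v)$ with class $(A(\psi),B(\psi))$.

Let $m$ be the number of singular geometric fibers of a minimal conic bundle with this generic fiber. Since $ek\le ed<N$, Lemma~\ref{lem-survive} and (F2) give $m>8N$. On the other hand, Proposition~\ref{prop-cover} applies to $\LL(v)\subseteq\KK'(\bx)$ and gives $m<8d/k<8N$. This is a contradiction.
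\end{proof}

\begin{corollary}
Let $\KK\subset\CC$ be finitely generated over $\QQ$, and let $N\ge4$ be a power of two. Then there is $F\in\KK[u,y,y',y'']$ with $\amb_{\KK}(F)=N$, and there is a surface whose degree of unirationality over $\KK$ is $N$.
\end{corollary}
\begin{proof}
It suffices to satisfy (V). For a number field, let $a$ be a large prime that is unramified in $\KK$. Otherwise $\KK$ is the function field of a smooth variety of positive dimension over a number field. The valuation of any prime divisor then has residue characteristic zero.
\end{proof}

\begin{example}
For $N=4$ and $a=7$ we have $(2\pm\mathrm{i})^4=-7\pm24\mathrm{i}$, and
\[
F_7=(y''-u)^2-(y^{40}-1)\,y'^2-49y^2-98y\,(y^{40}-1)^2-625\,(y^{40}-1)^4.
\]
Put $P_0=x_1^4/7$, $\alpha=P_0^{40}-1$, $U=x_1^4+2\alpha x_1^2+25\alpha^2$ and $V=2x_1(x_1^2+5\alpha)$. Together with
\[
P_1=\frac{V(x_2^2+\alpha)+2Ux_2}{x_2^2-\alpha},\qquad
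P_2=u+\frac{U(x_2^2+\alpha)+2\alpha Vx_2}{x_2^2-\alpha},
\]
this defines a realization over $\QQ$ of ambiguity four. No realization over $\QQ$ does better, although an observable one exists over $\RR$.
\end{example}

\subsection{Exponential growth}

The degree of $F_a$ is cubic in $N$. If the field may vary, the ambiguity can be much larger than the degree. The lower bound below uses unramified Brauer classes as in Artin and Mumford~\cite{AM}, but it measures their index rather than their order. The construction of the realization is Yanchevskii's argument for henselian fields~\cite{Yan}.

\begin{theorem}\label{thm-exp}
For every $r\ge1$ there are a finitely generated field $\KK\subset\RR$ and an equation $F\in\KK[u,y,y',y'']$ of degree at most $2r+2$, realizable over $\KK$, such that $\amb_{\KK}(F)\ge2^{r/2}$.
\end{theorem}
\begin{proof}
Let $\KK_0=\QQ(a_1,\dots,a_r)$ with indeterminates $a_j$, let $\Lambda=\KK_0((t))$, and let $p_1,\dots,p_r$ be distinct primes. Put $B=\prod_j(z-p_j)(z-p_j^2)$. Let $A\in\KK_0[z]$ be the polynomial of degree at most $2r$ with
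\[
A(0)=1,\qquad A(p_j)=A(p_j^2)=a_j\quad(1\le j\le r).
\]
We take $F=F_{A,B}$. Note that $A$ is a square in $\KK_0((z))$ and $B$ is a square in $\KK_0((1/z))$.

\emph{Realizability.} By Tsen's theorem there is a finite Galois extension $\KK_1/\KK_0$, containing the roots of $AB$, such that $(A,B)=0$ over $\KK_1(z)$. Let $h$ be the minimal polynomial of a primitive element of $\KK_1$, and substitute $z=t/h(v)$. We claim that $(A,B)=0$ over $\Lambda(v)$.

At the zeros of $h$ and at $v=\infty$, one of $A,B$ is a square in the completion. Any other ramified point $Q$ satisfies $h(Q)=t/z_0$ for a root $z_0$ of $AB$, and $z_0\neq0$. Then $Q$ reduces $t$-adically to a root of $h$, so $\Lambda(Q)$ contains $\KK_1$ by Hensel's lemma. Hence the class vanishes in the completion at $Q$ as well. The claim follows from (F1).

Thus $F$ has a realization over $\Lambda$. Let $\KK$ be generated over $\KK_0$ by its coefficients. This field is finitely generated and formally real, so it embeds in $\RR$.

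\emph{Lower bound.} A realization over $\KK$ of ambiguity $d$ embeds $\LL=\Lambda(X_{A,B})$ in $\Lambda(\bx)$ with degree $d$. Consider
\[
\beta=\sum_{j=1}^r\Big(a_j,\frac{z-p_j^2}{z-p_j}\Big)\in\Br(\Lambda(z)).
\]
At a discrete valuation of $\Lambda(\bx)$ trivial on $\Lambda$, the $j$-th term can only be ramified if $z$ reduces to $p_j$ or $p_j^2$. It then has the same residue as $(A,B)$, which is the zero class over $\LL$. By (F1), $\beta$ becomes equal over $\Lambda(\bx)$ to a class $\gamma\in\Br(\Lambda)$. So the index of $\beta-\gamma$ over $\LL$ divides $d$.

The conic has points over $\Lambda((z))$ and $\Lambda((1/z))$. Hence $\LL$ embeds over $\Lambda(z)$ in a purely transcendental extension of each of these fields. There $\beta$ equals $\beta_0=\sum_j(a_j,p_j)$ and $0$, respectively. Passing to rational functions or to Laurent series preserves the index. So the indices of $\beta_0-\gamma$ and $\gamma$ over $\Lambda$ divide $d$, and the index of $\beta_0$ over $\KK_0$ divides $d^2$.

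Finally, the tensor product of the algebras $(a_j,p_j)$ is a division algebra. Indeed, it is the ring of central fractions of the skew polynomial ring over $\QQ(\sqrt{p_1},\dots,\sqrt{p_r})$ in commuting variables $s_j$, where $s_j$ changes the sign of $\sqrt{p_j}$ only and $a_j=s_j^2$. This ring is a domain. Hence $2^r$ divides $d^2$.
\end{proof}

\begin{remark}
The theorem also bounds the size of realizations. If the right-hand sides have degree at most $\delta$ in $\bx$, then $\deg P_0\le\delta$ and $\deg P_1\le4\delta$. B\'ezout's theorem gives $\amb(\Sigma)\le4\delta^2$. So every realization of this $F$ over $\KK$ with two states has degree at least $2^{r/4-1}$. We do not know whether $F$ is realizable over $\KK_0$ for all $r$.
\end{remark}

\section{Real realizations}\label{sec-real}

We now show that the preceding results have no analogue over $\RR$. The idea of twisting the real structure of an elliptic surface to get a cover of degree four appears in~\cite{CLOP}, where the cover is a del Pezzo surface of degree two. We choose the twist so that the cover is a conic bundle.

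\begin{theorem}\label{thm-real}
Every smooth projective geometrically rational surface $X$ over $\RR$ with a real point admits a dominant rational map $\PP^2\dashrightarrow X$ over $\RR$ of degree at most $8$. Consequently, if $F\in\RR[u,y,y',y'']$ of order two has a real realization, then $\amb_{\RR}(F)\le8$.
\end{theorem}
\begin{proof}
By Comessatti's classification~\cite{Kollar}, $X$ is birational over $\RR$ to $\PP^2$, to a conic bundle over $\PP^1$, or to a del Pezzo surface of degree one or two with real Picard rank one. A conic bundle over $\PP^1$ with a real point has a real parametrization of degree two~\cite[Section 3]{HTT}. So it remains to treat the del Pezzo surfaces.

For these, complex conjugation $\sigma$ acts as $-1$ on the lattice $K_X^\perp$, which has type $E_8$ or $E_7$. The sum of two orthogonal roots is a class $\xi$ with $\xi^2=-4$ and $\sigma(\xi)=-\xi$. In degree two we blow up a general real point. We may thus assume that $X$ is a del Pezzo surface of degree one with such a class $\xi\in K_X^\perp$.

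Blowing up the base point of $|-K_X|$ gives an elliptic surface $J$ with irreducible fibers and a real zero section $O$. Its group of sections is identified with $K_X^\perp$, compatibly with $\sigma$. Sections are $(-1)$-curves, and the section $T$ corresponding to $\xi$ satisfies $-\xi^2=2+2\,T\cdot O$~\cite{SS}. Hence $T\cdot O=1$, and $\sigma(T)=-T$ in the group law.

Translation by $T$ is an automorphism of $J_{\CC}$. Since $\sigma(T)=-T$, the map $\sigma'(x)=\sigma(x)+T$ is an antiholomorphic involution. It defines a second real form $J'$ of $J_{\CC}$. The involution $\sigma'$ exchanges the curves $O$ and $T$, so their unique common point is a real point of $J'$. The union of these two $(-1)$-curves is a fiber of a pencil of rational curves, and this pencil is defined over $\RR$. Therefore $J'$ is birational to a conic bundle over $\PP^1$ with a real point, and it has a real parametrization of degree two.

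The rational map $\varphi(x)=2x-T$ has degree four, and
\[
\varphi(\sigma'(x))=2\sigma(x)+T=\sigma(\varphi(x)).
\]
So $\varphi\colon J'\dashrightarrow J$ is defined over $\RR$, and the composition has degree eight.

For the last claim, take the field $\LL$ of Lemma~\ref{lem-dictionary}(2). A smooth projective model of $\LL$ is unirational over $\RR$. It therefore has real points, and it is geometrically rational by Castelnuovo's theorem. The first claim embeds $\LL$ in $\RR(\bx)$ with degree at most eight, and Lemma~\ref{lem-dictionary}(2) gives the realization.
\end{proof}

The bound cannot be lowered below four. Real parametrizations of degree two are the subject of~\cite{HTT}, and we include the following short argument only for completeness.

\begin{example}
Let $F=(y''-u)^2+(y^2-1)^2+(y'^2-1)^2-\tfrac12$. As in Lemma~\ref{lem-dictionary}(3), its real realizations correspond to real parametrizations of a del Pezzo surface $X$ of degree two. The real locus of $X$ consists of four spheres. By the Lefschetz fixed point formula, $\sigma$ acts as $-1$ on the lattice $K_X^\perp$ of type $E_7$.

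Resolve a parametrization of degree $d$ by a real blow-up $Y$ of $\PP^2$. The anti-invariant classes on $Y$ have an orthogonal basis of differences of conjugate exceptional classes, each of square $-2$. So pulling back embeds $E_7$, with its form multiplied by $d/2$, in a standard lattice $\ZZ^k$. This forces $d$ to be even. The roots of $\ZZ^k$ form a system of type $D_k$, which does not contain $E_7$. Hence $d\ge4$.
\end{example}

We have not determined whether the bound $8$ in Theorem~\ref{thm-real} is attained.

\begin{thebibliography}{99}

\bibitem{AM} M.~Artin and D.~Mumford. Some elementary examples of unirational varieties which are not rational. \emph{Proc. London Math. Soc.} 25 (1972), 75--95.

\bibitem{CLOP} I.~Cheltsov, K.~Loginov, D.~Orlov and Yu.~Prokhorov. Unirational del Pezzo surfaces of degree one. arXiv:2608.15435, 2026.

\bibitem{DJR} J.~Diller, L.~Ji and E.~Riedl. Nonexistence of degree two rational multisections of conic bundles over the plane. arXiv:2609.00185, 2026.

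\bibitem{FPS} S.~Falkensteiner, D.~Pavlov and J.~R.~Sendra. On real and observable rational realizations of input-output equations. \emph{Systems \& Control Letters} 198 (2025), 106059.

\bibitem{Forsman} K.~Forsman. On rational state space realizations. In \emph{Nonlinear Control Systems Design 1992}, Pergamon, 1993.

\bibitem{GS} P.~Gille and T.~Szamuely. \emph{Central Simple Algebras and Galois Cohomology}. Cambridge University Press, 2006.

\bibitem{HTT} B.~Hassett, H.~Takagi and S.~Tanimoto. Degree two unirational parametrizations over the real field. arXiv:2509.08615, 2025.

\bibitem{Isk67} V.~A.~Iskovskikh. Rational surfaces with a pencil of rational curves. \emph{Mat. Sb.} 74 (1967), 608--638.

\bibitem{Kollar} J.~Koll\'ar. Real algebraic surfaces. arXiv:alg-geom/9712003, 1997.

\bibitem{KM} J.~Koll\'ar and M.~Mella. Quadratic families of elliptic curves and unirationality of degree 1 conic bundles. \emph{Amer. J. Math.} 139 (2017); arXiv:1412.3673.

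\bibitem{Manin} Yu.~I.~Manin. \emph{Cubic Forms}. Second edition, North-Holland, 1986.

\bibitem{PP} D.~Pavlov and G.~Pogudin. On realizing differential-algebraic equations by rational dynamical systems. In \emph{Proceedings of ISSAC 2022}; arXiv:2203.03555.

\bibitem{Schinzel} A.~Schinzel. \emph{Polynomials with Special Regard to Reducibility}. Cambridge University Press, 2000.

\bibitem{SS} M.~Sch\"utt and T.~Shioda. \emph{Mordell--Weil Lattices}. Springer, 2019.

\bibitem{Yan} V.~I.~Yanchevskii. $K$-unirationality of conic bundles and splitting fields of simple central algebras. \emph{Dokl. Akad. Nauk BSSR} 29 (1985).

\bibitem{Zhang} S.~Zhang. Admissible pairing on a curve. \emph{Invent. Math.} 112 (1993), 171--193.

\end{thebibliography}

\end{document}
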